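# The Price of Hard Labels in Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher model is often trained once, and then labels data for students that it knows nothing about. For noiseless binary classification, we determine how well the best such teacher can do, and what it loses by giving *hard* labels. Suppose there are $n$ labeled and $N$ unlabeled examples, and that the teacher and student classes have dimensions $D$ and $d$, with $d\ll D\ll n$. No method can guarantee an excess risk of smaller order than $\varepsilon=\sqrt{dD}/n$.

A teacher giving soft labels attains this for every student with $N=d/\varepsilon^2$, provided that its training inputs are included in the student's dataset. Hard labels attain it too, but $N=\varepsilon^{-\Theta(D)}$ is necessary and sufficient. If the student sees only held-out inputs, then soft labels lose their advantage, and both kinds of label are stuck at the teacher's own error $D/n$ until $N$ is exponentially large. These results are cases of one minimax formula, which is tight up to constant factors and a constant in one exponent. The exponential separation persists when the teacher class consists of halfspaces.

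## 1 Introduction

The usual account of distillation credits the teacher's confidences, which are thought to carry "dark knowledge" that its decisions lack [13]. Cotter et al. [5] argued that this account is incomplete, by studying the following procedure:

1. Fit a complex teacher to a labeled sample.
2. Have it label a much larger set of held-out inputs.
3. Fit simple students, of various sizes, to these labels.

They found that hard labels work well, and bounded the student's risk in terms of the teacher's error. They suggested that soft labels matter most when the student reuses the teacher's training set. They closed by asking whether it is worth making an effort, such as bagging, to obtain better soft labels.

An upper bound for a given teacher cannot settle these matters. To learn what soft labels are worth, one must compare the best possible soft teacher with the best possible hard one. One must also keep a feature of the procedure above: *the same teacher serves every student*. A teacher that knew the student class could train the student itself, and hand over the resulting hard predictions.

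We therefore study the minimax risk of teachers that do not know their students. Our main contributions are: (i) a formula for this risk, covering hard labels, soft labels and every confidence level between them (Theorem 1); (ii) an exponential separation between the amounts of unlabeled data needed by hard and soft labels (Corollary 1); (iii) a teacher showing that, with enough held-out data, hard labels are optimal for all students (Section 4); and (iv) nearly the same lower bound for linear teachers (Theorem 2). Proofs are in Appendix A.

### 1.1 Illustration

Let the students have VC dimension $d=1$, let the teacher class have dimension $D=\sqrt n$, and take $N=n^2$. Training a student directly gives excess risk of order $n^{-1/2}$. By Theorem 1, the best teachers give:

| | Held-out inputs only | Training and held-out inputs |
|---|---|---|
| Hard labels | $n^{-1/2}$ | $n^{-1/2}$ |
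| Soft labels | $n^{-1/2}$ | $n^{-3/4}$ |

Neither soft labels nor the training inputs help alone. Together they match the best method that knows the student. The other three entries also fall to $n^{-3/4}$, but only at $N=n^{\Theta(\sqrt n)}$.

## 2 Distillation

Urner et al. [19] and Cotter et al. [5] analyze the labeling of unlabeled data by a complex predictor. Their bounds charge the student for the teacher's full error. We show that, on held-out data of subexponential size, no teacher can avoid this charge in the worst case. Menon et al. [16] explain the benefit of soft labels by variance reduction when the teacher estimates class probabilities. Our labels are deterministic, so our separation has a different source.

The student can be protected from the teacher's error by correcting its loss with labeled residuals. This idea appears in semiparametric distillation [6], prediction-powered inference [1] and doubly robust self-training [21]. Our soft teacher is this known correction, encoded as confidences. The encoding uses the observation of Furlanello et al. [9] that confidences act as example weights. Kaplun et al. [14] observed that an inaccurate teacher can teach well if its hard labels behave like random draws, and our hard teacher has this character. What is new here is the lower bound against all teachers, and the matching construction with hard labels.

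The closest statistical precedent is the plug-in property of Bickel and Ritov [2], which asks one estimator to serve many functionals. Their impossibility result requires the estimator to be rate-optimal itself. Our teachers need not be accurate, and their labels can be rescaled without affecting any student, so a lower bound on estimation error does not suffice.

## 3 When Hard Teacher Labels Suffice

Inputs are drawn from an unknown distribution $P$ on $\mathcal X$, and labeled by an unknown $f$ in a *teacher class* $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$. The risk of a classifier is $R(h)=\Pr(h(x)\ne y)$. We say that $\mathcal F$ has *dimension at most $D$* if both its VC dimension and its dual VC dimension are at most $D$. The latter is the VC dimension of the functions $f\mapsto f(x)$, $x\in\mathcal X$. Homogeneous halfspaces in $\mathbb R^D$ are an example. We make the usual measurability assumptions, set $\operatorname{sign}(0)=1$, and write $c,C$ for positive universal constants.

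There are $n$ labeled and $N$ unlabeled examples, all independent. In the **held-out** protocol, the student's dataset consists of the $N$ unlabeled inputs. In the **combined** protocol, it consists of all $n+N$ inputs.

A *teacher* is any randomized rule that sees both samples and assigns a score $t_j\in[-1,1]$ to each example in the student's dataset. The score represents the probability $(1+t_j)/2$ of the label $+1$. The teacher has *confidence at least $\kappa$* if $|t_j|\ge\kappa$ for all $j$. Thus $\kappa=1$ means hard labels, and $\kappa=0$ means unrestricted soft labels. The rule may depend on $\mathcal F$ and on all numerical parameters, but not on the student class $\mathcal H$.

The student minimizes the distilled empirical risk of [5]. For two classes, this is
$$\hat h\in\operatorname*{argmax}_{h\in\mathcal H}\ \sum_j t_j\,h(x_j),\tag{1}$$
with ties broken in the worst way. Its excess risk is $\mathcal E=R(\hat h)-\inf_{h\in\mathcal H}R(h)$. For either protocol, define
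$$M_\kappa(\mathcal F)=\inf_{\text{teacher}}\ \sup_{P,\ f\in\mathcal F,\ \mathrm{VC}(\mathcal H)\le d}\mathbb E[\mathcal E],\qquad M_\kappa=\sup_{\mathcal F}M_\kappa(\mathcal F).$$
The infimum is over teachers of confidence at least $\kappa$, and the last supremum is over classes of dimension at most $D$.

**Theorem 1.** *Let $1\le d\le D\le n\le N$, $D\ge4$ and $\kappa\in[0,1]$. For $a>0$, put*
$$B_a=\begin{cases}\min\{D/n,\ N^{-a/D}\}&\text{(held-out protocol)},\\[2pt] \min\{D/n,\ N^{-a/D},\ \kappa\sqrt{dN}/n\}&\text{(combined protocol)},\end{cases}$$
$$\Phi_a=\underbrace{\sqrt{d/N}}_{\text{Student estimation error}}+\underbrace{\sqrt{dD}/n}_{\text{Cost of limited labels}}+\underbrace{B_a}_{\text{Cost of not knowing the student}}.$$
*Then $c\,\Phi_4\le M_\kappa\le C\,\Phi_{1/4}$.*

The two bounds agree up to constant factors whenever $N\le(2n/D)^{D/4}$. The first two terms are unavoidable even for a method that knows $\mathcal H$ (Lemma 3). Each entry of the minimum in the third term comes from a different teacher: (i) $D/n$ from passing on accurate predictions; (ii) $N^{-a/D}$ from spreading known mistakes over similar unlabeled inputs; and (iii) $\kappa\sqrt{dN}/n$ from emphasizing those mistakes where they occurred.

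In the held-out protocol, $\kappa$ does not appear. This gives a worst-case answer to the question of Cotter et al. For $N\le(2n/D)^{D/4}$, no way of producing soft labels, bagging included, improves on the hard predictions of an optimal classifier by more than a constant factor. In the combined protocol, soft labels make an exponential difference.

**Corollary 1.** *In the setting of Theorem 1, let $\varepsilon=\sqrt{dD}/n$, and suppose that $r=\min\{D/d,\,n/D\}\ge2$.*

1. *With soft labels in the combined protocol, the minimax risk is at most $C\varepsilon$ if $N\ge d/\varepsilon^2$.*
2. *With hard labels in either protocol, or soft labels in the held-out protocol, it is at most $C\varepsilon$ if $N\ge\varepsilon^{-4D}$, and at least $c\sqrt r\,\varepsilon$ if $N\le\varepsilon^{-D/8}$.*

The class that proves the lower bound in Theorem 1 is algebraic. Almost the same bound holds for linear classifiers, and hence for every class that contains them.

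**Theorem 2.** *In the setting of Theorem 1, let $\mathcal F$ be the homogeneous halfspaces in $\mathbb R^D$, and suppose that $N\le e^{D/100}$. In either protocol,*
$$M_\kappa(\mathcal F)\ge c\left(\sqrt{\frac dN}+\frac{\sqrt{dD}}n+\frac{B_4}{\sqrt{\log N}}\right).$$

### 3.1 Illustration of Double Descent in the Unlabeled Data

The minimax risk need not be monotone in $N$. Take the combined protocol with $d=1$, $D=n^{3/4}$ and $\kappa=n^{-1/8}$. Theorem 1 gives:

| $N$ | $n$ | $n^{9/8}$ | $n^2$ | $n^{4D}$ |
|---|---|---|---|---|
| Order of $M_\kappa$ | $n^{-1/2}$ | $n^{-9/16}$ | $n^{-1/4}$ | $n^{-5/8}$ |

At first, unlabeled data reduces the student's estimation error. It then drowns out the labeled examples, since the teacher must give every input some weight. Finally, it contains enough near-copies of the labeled examples for the teacher to emphasize them again.

## 4 Three Teachers

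Set aside $m=\lfloor n/2\rfloor$ labeled *check examples*, and train a base classifier $g$ on the rest. The one-inclusion algorithm gives $\mathbb E R(g)\le2D/n$ [12].

**The plain teacher** gives the label $g(x_j)$ to each unlabeled input. In the combined protocol, it gives the labeled inputs their true labels.

**The correcting teacher** works in the combined protocol. It forms the target scores
$$s_j=\begin{cases}\dfrac m{2N}\,g(x_j)&\text{on unlabeled inputs},\\[6pt] \dfrac{y_j-g(x_j)}2&\text{on check examples},\\[6pt] 0&\text{on the other labeled examples}.\end{cases}$$
If $|s_j|\ge\kappa$, it sets $t_j=s_j$. Otherwise, it independently draws $t_j\in\{\pm\kappa\}$ with mean $s_j$. For $\kappa=0$, this teacher is certain about the check examples that $g$ gets wrong, and nearly indifferent elsewhere.

**The spreading teacher** uses hard labels, and needs only held-out inputs. It divides the inputs into cells on which every member of $\mathcal F$ is nearly constant. It spreads each residual $y_j-g(x_j)$ evenly over its cell, and adds the result to $g$. It then scales down, and draws hard labels with these means. The details are in Appendix A.1. Its labels are barely better than coin flips, yet its students can have excess risk far below the error of $g$.

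The guarantees for the first two teachers (Lemma 1) hold for any data distribution and any base classifier. In particular, $g$ may be an overparameterized network whose accuracy is simply taken as given, as in [5].

### 4.1 Why No Teacher Does Better

Suppose that some bounded function $\varphi$ is correlated with the true labels, but that the teacher cannot predict its values on unlabeled inputs. Consider two students whose features are random, except that one is tilted slightly toward $\varphi$ and the other away from it. The first should follow its features, and the second should reverse them. On unlabeled inputs, no choice of scores reliably distinguishes the two tilts, so the students tend to make the same choice, and one of them is wrong.

Only the labeled inputs can separate the students. To do so, they must overcome the noise contributed by $N$ other scores, each of magnitude at least $\kappa$. Lemma 4 makes this argument precise.

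## 5 Conclusions and Future Work

In the worst case, hard labels suffice in two senses. On held-out data, they obey the same bounds as soft labels. With enough such data, they match any learning method. However, "enough" is exponential in the teacher's dimension, and soft labels remove this cost once the training inputs are put back into the student's dataset.

Our results concern binary labels and the objective (1). A teacher that may reweight or duplicate examples can imitate soft labels, and should be counted as soft. The results also leave room for gains from soft labels on particular distributions, such as those observed in [5]. It remains to find the constant in the exponent $\Theta(1/D)$, to decide whether the dual VC dimension is needed, and to treat more than two classes.

## A Proofs

We use four standard facts.

**(F1) The VC maximal inequality** (symmetrization and the entropy integral; see [20]). If $\mathrm{VC}(\mathcal H)\le d$ and the pairs $(x_j,a_j)\in\mathcal X\times\mathbb R$ are independent, then
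$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_j\big(a_jh(x_j)-\mathbb E[a_jh(x_j)]\big)\Big|\le C\Big(d\sum_j\mathbb Ea_j^2\Big)^{1/2}.$$

**(F2) Packing** [11]. Let $0<\eta\le1$. In a class of VC dimension at most $D$, any set of functions that pairwise disagree with probability more than $\eta$ has size at most $e(D+1)(2e/\eta)^D\le(30/\eta)^D$.

**(F3) Sampling without replacement** ([10]; see [20] for vectors). The expectation of a convex function of a sum of vectors sampled without replacement is at most its value under sampling with replacement.

**(F4) The Kolmogorov–Rogozin inequality** [18, 8]. There is a constant $C_0\ge1$ such that, for independent uniform signs $\sigma_j$, real numbers $t_j$ and $\ell>0$,
$$\Pr\Big(\Big|\sum_jt_j\sigma_j\Big|\le2\ell\Big)\le C_0\Big(\sum_j\min\{1,t_j^2/\ell^2\}\Big)^{-1/2}.$$

### A.1 Guarantees for the Three Teachers

For a signed measure $\nu$, write $\|\nu\|=\sup_{h\in\mathcal H}|\int h\,d\nu|$. Define $\nu^*$ by $\int h\,d\nu^*=\mathbb E[yh(x)]=1-2R(h)$. If $\nu$ is any positive multiple of $\sum_jt_j\delta_{x_j}$, then $\hat h$ maximizes $\int h\,d\nu$, and so
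$$\mathcal E\le\|\nu-\nu^*\|.\tag{2}$$

**Lemma 1.** *For any distribution of $(x,y)$ and any base classifier, the plain and correcting teachers satisfy, respectively,*
$$\mathbb E[\mathcal E]\le C\sqrt{\frac dN}+2\,\mathbb ER(g),\qquad \mathbb E[\mathcal E]\le C\left(\sqrt{\frac dN}+\sqrt{\frac{d\,\mathbb ER(g)}n}+\frac{\kappa\sqrt{dN}}n\right).$$

*Proof.* Let $gP$ be the measure with density $g$ with respect to $P$. Then $\|gP-\nu^*\|\le2R(g)$. By (F1), the average of $g(x_j)\delta_{x_j}$ over the unlabeled inputs is within $C\sqrt{d/N}$ of $gP$ in expectation. With (2), this proves the first bound in the held-out protocol. In the combined protocol, average over all $n+N$ examples. The labeled terms have mean $\nu^*$, and contribute at most $C\sqrt{dn}/(n+N)\le C\sqrt{d/N}$.

For the correcting teacher, take $\nu=\frac2m\sum_jt_j\delta_{x_j}$, so that
$$\nu=\frac1N\sum_{\text{unlabeled}}g(x_j)\delta_{x_j}+\frac1m\sum_{\text{check}}(y_j-g(x_j))\delta_{x_j}+\frac2m\sum_j(t_j-s_j)\delta_{x_j}.$$
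Given $g$, the first two terms have means $gP$ and $\nu^*-gP$. By (F1), their expected deviations are at most $C\sqrt{d/N}$ and $C\sqrt{4dR(g)/m}$. Given the data, the coefficients $t_j-s_j$ are independent and centered, with variances at most $\kappa^2$. The third term therefore has expected norm at most $C\kappa\sqrt{d(n+N)}/m$. Apply (2) and Jensen's inequality. ∎

The spreading teacher needs cells that suit every member of $\mathcal F$. We obtain them from dual packing, in the manner of Chazelle and Welzl [4].

Fix inputs $z_1,\dots,z_L$ and $\eta\in(0,1]$, and put $K=(30/\eta)^D$. We claim that there is a random map $\pi:[L]\to[L]$, taking at most $K$ values, such that
$$\mathbb E\,\#\{j:f(z_j)\ne f(z_{\pi(j)})\}\le\eta L\qquad\text{for every }f\in\mathcal F.\tag{3}$$
To see this, take any distribution on the finitely many restrictions of $\mathcal F$ to these inputs. Let the distance between $i$ and $j$ be the probability that $f(z_i)\ne f(z_j)$. By (F2) for the dual class, a maximal set of indices at pairwise distances greater than $\eta$ has at most $K$ elements. Mapping each index to a nearest element of this set achieves the bound in (3) on average over $f$. The minimax theorem for finite games gives the claim.

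The spreading teacher with resolution $\eta$ is defined as follows.

1. Shuffle the check inputs and the unlabeled inputs into a sequence $z_1,\dots,z_L$, where $L=m+N$. Let $I$ be the set of positions of the check inputs. Draw $\pi$ as in (3), without reference to $I$.
2. Let the *cells* be the level sets of $j\mapsto(\pi(j),g(z_j))$. There are at most $2K$ of them. Call a cell *large* if it has at least $\eta L/K$ elements.
3. Put $r_i=f(z_i)-g(z_i)$, which is known for $i\in I$. For $j$ in a large cell $Q$, let
$$a_j=g(z_j)+\frac L{m|Q|}\sum_{i\in I\cap Q}r_i.$$
For other $j$, let $a_j=g(z_j)$. Then $|a_j|\le\Lambda:=3K/\eta$.
4. For $j\notin I$, independently draw $t_j\in\{\pm1\}$ with mean $a_j/\Lambda$. In the combined protocol, give the labeled inputs their true labels.

**Lemma 2.** *If $\mathcal F$ has dimension at most $D$, then in either protocol the spreading teacher satisfies*
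$$\mathbb E[\mathcal E]\le C\left(\sqrt{\frac{d\,\mathbb ER(g)}n}+\eta+\Lambda\sqrt{\frac dN}+\frac{\Lambda n}N\right).$$

*Proof.* Since the inputs are i.i.d., $I$ is a uniform $m$-subset of $[L]$, independent of $(g,z,\pi)$. Let $\nu$ be $\Lambda/L$ times the sum of $t_j\delta_{x_j}$ over the student's dataset, and put
$$\nu_1=\frac1L\sum_{j=1}^La_j\delta_{z_j},\qquad\nu_2=\mathbb E[\nu_1\mid g,z,\pi],\qquad\nu_3=\frac1L\sum_{j=1}^Lf(z_j)\delta_{z_j}.$$
We bound the four steps from $\nu$ to $\nu^*$.

*From $\nu$ to $\nu_1$.* The labeled inputs contribute at most $2\Lambda n/N$. By (F1), the rounding in step 4 contributes at most $C\Lambda\sqrt{d/N}$ in expectation.

*From $\nu_1$ to $\nu_2$.* Condition on $(g,z,\pi)$. Let $\tilde r_i=r_i$ if $i$ lies in a large cell, and $\tilde r_i=0$ otherwise. Let $U_i$ be the average of $\delta_{z_j}$ over the cell of $i$. Then $\nu_1-\nu_2$ is the centered version of $\frac1m\sum_{i\in I}\tilde r_iU_i$.

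By (F3), we may sample the $m$ indices independently. By Jensen's inequality, we may then replace each $U_i$ by $\delta_{z_{i'}}$, where $i'$ is drawn uniformly from the cell of $i$. Now apply (F1) to the pairs $(z_{i'},\tilde r_i)$. This gives the bound $C\big(\frac d{mL}\sum_{i=1}^Lr_i^2\big)^{1/2}$, whose expectation is at most $C\sqrt{4d\,\mathbb ER(g)/m}$.

*From $\nu_2$ to $\nu_3$.* On a large cell, $g$ is constant, so the conditional mean of $a_j$ is the average $\bar f$ of $f$ over that cell. If $k$ of its indices have $f(z_j)\ne f(z_{\pi(j)})$, then
$$\sum_{j\in Q}|\bar f-f(z_j)|=\frac{4k(|Q|-k)}{|Q|}\le4k.$$
The other cells contain at most $2\eta L$ indices, each contributing at most $2$. By (3), $\mathbb E\|\nu_2-\nu_3\|\le8\eta$.

*From $\nu_3$ to $\nu^*$.* By (F1), this contributes at most $C\sqrt{d/N}$.

The lemma now follows from (2). ∎

### A.2 A Lower Bound for Every Method

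**Lemma 3.** *Let $1\le d\le D\le n$, $D\ge4$ and $N\ge0$, and suppose that $\mathcal F$ shatters $D$ points. Any method that is given $\mathcal H$ and returns a member of it has worst-case expected excess risk at least*
$$c\left(\sqrt{\frac d{n+N}}+\frac{\sqrt{dD}}n\right).$$

*Proof.* It suffices to prove each term separately. Put $d'=\max\{1,\lfloor d/2\rfloor\}\ge d/3$.

For the first term, form $d'$ pairs of shattered points, and let $f$ give opposite labels to the two points of each pair. Let $\mathcal H$ contain the $2^{d'}$ classifiers that are constant on each pair and equal to $1$ elsewhere. A distribution on these points is the same thing as an arbitrary distribution on $[d']\times\{\pm1\}$. This is agnostic learning of a class of VC dimension $d'$ from $n+N\ge d'$ examples, which has minimax excess risk at least $c\sqrt{d'/(n+N)}$ [7].

For the second term, form $d'$ blocks of $k=\lfloor(D-1)/d'\rfloor$ shattered points. Give each of these points mass $1/(4n)$ and an independent uniform label. Put the remaining mass on one more shattered point, labeled $1$. Let $\mathcal H$ contain the classifiers that are constant on each block and equal to $1$ elsewhere.

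Let $S$ be the sum of the labels in a block, and $S'$ the sum over its points that appear in the labeled sample. Choosing the sign $s$ on this block costs $(|S|-sS)/(8n)$. The unseen labels are independent of the method's information, so
$$\mathbb E[sS]\le\mathbb E|S'|\le\sqrt{k/4}.$$
On the other hand, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{k/3}$. Summing over the blocks gives an expected excess risk of order at least $d'\sqrt k/n$, and $d'\sqrt k\ge\sqrt{dD/8}$. ∎

### A.3 Two Students That No Teacher Can Separate

**Lemma 4.** *Let $P$ admit a finite partition into cells of mass at most $1/(100N^2)$. Let $w$ be a random index, determining a labeling $f_w\in\mathcal F$ and a function $\varphi_w:\mathcal X\to[-1,1]$ with $\mathbb E_x|\varphi_w(x)|\le\mu$. Let $\mathcal S$ denote the two samples, drawn from $(P,f_w)$. Define*
$$\rho_w=\mathbb E_x[\varphi_w(x)f_w(x)],\qquad\Gamma_{jk}=\mathbb E[\varphi_w(x_j)\varphi_w(x_k)\mid\mathcal S],$$
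*where $j,k$ range over the unlabeled examples. Suppose that $\Pr(\|\Gamma\|_{\mathrm{op}}\le2)\ge0.9$, and that $\Pr(\rho_w\ge\rho)\ge0.9$ for some $\rho>0$. Then*
$$M_\kappa(\mathcal F)+\sqrt{\frac dN}\ \ge\ \begin{cases}c\rho&\text{(held-out protocol)},\\ c\rho\,\min\{1,\ \kappa\sqrt{dN}/(\mu n)\}&\text{(combined protocol)}.\end{cases}$$

*Proof.* Put $\Psi=(10C_0)^2$. We may assume that $N\ge4\Psi d$, since otherwise the claim follows from $\rho\le1$. In the combined protocol, we may also assume that $\kappa>0$. Set
$$\ell_0=\kappa\sqrt{\frac N{2d\Psi}},\qquad\theta=\begin{cases}1/(80\Psi)&\text{(held-out)},\\ \min\{1/(80\Psi),\ d\ell_0/(20\mu n)\}&\text{(combined)}.\end{cases}$$

*The students.* Independently of everything else, give each cell an independent uniform block number $b\in[d]$ and an independent uniform value $U\in[-1,1]$. Regard these as functions of $x$, and define
$$\sigma(x)=\operatorname{sign}U(x),\qquad u^\pm(x)=\operatorname{sign}\big(U(x)\pm\theta\varphi_w(x)\big),$$
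$$\mathcal H^\pm=\{x\mapsto s_{b(x)}u^\pm(x):s\in\{\pm1\}^d\}.$$
Both classes have VC dimension at most $d$. Given $w$, they are independent of the samples and the scores. Hence the worst-case risk of any teacher is at least $\frac12\mathbb E[\mathcal E^++\mathcal E^-]$, where $\mathcal E^\pm$ are the excess risks of the two students. A solution of (1) is
$$s_i^\pm=\operatorname{sign}Y_i^\pm,\qquad Y_i^\pm=\sum_{j:\,b(x_j)=i}t_ju^\pm(x_j).$$

*The students often make the same choice.* This step resembles the noise stability of weighted majorities [17], except that our perturbations are dependent. Fix a block $i$, and write
$$Y_i^\pm=Y+\Delta_{\mathrm u}^\pm+\Delta_{\mathrm l}^\pm,\qquad Y=\sum_{j:\,b(x_j)=i}t_j\sigma(x_j).$$
Here $\Delta_{\mathrm u}^\pm$ and $\Delta_{\mathrm l}^\pm$ are the sums of $t_j\xi_j^\pm$ over the unlabeled and the labeled examples of the block, with $\xi_j^\pm=u^\pm(x_j)-\sigma(x_j)$. In the held-out protocol, $\Delta_{\mathrm l}^\pm=0$.

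Except with probability $0.12$, all inputs lie in distinct cells and $\|\Gamma\|_{\mathrm{op}}\le2$. Condition on such an $\mathcal S$, on the scores $t$, and on $b$. The last two do not change the law of $w$ given $\mathcal S$. Let $J$ be the set of unlabeled examples in the block, and put
$$\psi(\ell)=\sum_{j\in J}\min\{1,t_j^2/\ell^2\}.$$
The $\sigma(x_j)$ are independent uniform signs, so (F4) gives
$$\Pr(|Y|\le2\ell)\le C_0/\sqrt{\psi(\ell)}.\tag{4}$$

Given $w$ as well, the $\xi_j^\pm$ are independent across $j$. Each has mean $\pm\theta\varphi_w(x_j)$, and is nonzero with probability $\theta|\varphi_w(x_j)|/2$, in which case its magnitude is $2$. Let $v$ be the vector of those $t_j$ with $j\in J$ and $|t_j|\le\ell$, padded with zeros. Averaging over $w$,
$$\mathbb E\Big(\sum_jv_j\xi_j^\pm\Big)^2\le2\theta\|v\|_2^2+\theta^2v^\top\Gamma v\le4\theta\|v\|_2^2.$$
Use Markov's inequality for these terms, and a union bound for the event that any of the other terms is nonzero. For each of the two signs, we get
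$$\Pr(|\Delta_{\mathrm u}^\pm|>\ell)\le4\theta\,\psi(\ell).\tag{5}$$

If more than $\Psi$ of the scores in $J$ are nonzero, then by continuity there is an $\ell>0$ with $\psi(\ell)=\Psi$. By (4) and (5), except with probability $0.2$,
$$|Y|>2\ell\qquad\text{and}\qquad|\Delta_{\mathrm u}^+|,\,|\Delta_{\mathrm u}^-|\le\ell.\tag{6}$$
If at most $\Psi$ are nonzero, then $\Delta_{\mathrm u}^+=\Delta_{\mathrm u}^-=0$ except with probability $\theta\Psi<0.2$. In the held-out protocol, either conclusion implies that $s_i^+=s_i^-$.

In the combined protocol, we exclude two more events. First, given inputs in distinct cells, $|J|$ is binomial with mean $N/d$. By Chebyshev's inequality, $|J|\ge N/(2d)>\Psi$ except with probability $4d/N\le0.1$. All scores are nonzero, so we are then in the case of (6). Moreover, $\Psi=\psi(\ell)\ge|J|\min\{1,\kappa^2/\ell^2\}$, which forces $\ell\ge\ell_0$. Second, since $|t_j|\le1$, we have unconditionally
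$$\mathbb E|\Delta_{\mathrm l}^\pm|\le n\theta\mu/d\le\ell_0/20.$$
Thus both $|\Delta_{\mathrm l}^\pm|$ are at most $\ell_0$, except with probability $0.1$. Together with (6), these facts again imply that $s_i^+=s_i^-$.

In either protocol, the event $A_i=\{s_i^+=s_i^-\text{ and }\rho_w\ge\rho\}$ therefore has probability at least $1-0.12-0.2-0.2-0.1>1/3$.

*The same choice cannot suit both.* Put $c_i^\pm=\mathbb E_x[\mathbf 1(b(x)=i)\,u^\pm(x)f_w(x)]$. Then
$$\mathcal E^\pm=\sum_{i=1}^d\max\{0,-s_i^\pm c_i^\pm\}.$$
Given $w$, the quantity $c_i^\pm$ is a sum of independent contributions from the cells. Its mean is $\pm\theta\rho_w/d$, and its variance is at most $\sum_{\text{cells}}P(\text{cell})^2/d\le1/(100dN^2)$. Block $i$ contributes at least
$$\frac{\theta\rho}d\,\mathbf 1(A_i)-\Big|c_i^+-\frac{\theta\rho_w}d\Big|-\Big|c_i^-+\frac{\theta\rho_w}d\Big|$$
to $\mathcal E^++\mathcal E^-$. Summing over the blocks gives $\mathbb E[\mathcal E^++\mathcal E^-]\ge\theta\rho/3-\sqrt d/(5N)$. Substituting the value of $\theta$ completes the proof. ∎

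### A.4 Proofs of the Main Results

**Proof of Theorem 1.** *Upper bound.* Take $g$ with $\mathbb ER(g)\le2D/n$. Hard labels are allowed for every $\kappa$. Lemma 1 gives the bound with $B_{1/4}$ replaced by $D/n$, and also, in the combined protocol, with it replaced by $\kappa\sqrt{dN}/n$.

It remains to obtain the entry $N^{-1/(4D)}$. Put $\eta=60N^{-1/(4D)}$. If $\eta>D/n$, the plain teacher already suffices. Otherwise $\eta\le1$ and $N\ge(60n/D)^{4D}\ge n^2$, so that $n/N\le\sqrt{d/N}$. Furthermore,
$$\Lambda\le(30/\eta)^{D+1}=2^{-(D+1)}N^{(D+1)/(4D)},\qquad\text{so}\qquad\Lambda\sqrt{d/N}\le N^{-1/4+1/(4D)}\le N^{-1/(4D)}.$$
Lemma 2 now gives the required bound.

*Lower bound.* The class of all labelings of $D$ points has dimension at most $D$. By Lemma 3,
$$M_\kappa\ge c\big(\sqrt{d/N}+\sqrt{dD}/n\big).\tag{7}$$

For the third term, let $q_0=200\max\{n/D,\,N^{4/D}\}$, and choose a prime $q\in[q_0,2q_0]$. Let $P$ be uniform on $\mathbb F_q^D$, with the individual points as cells. Their mass is $q^{-D}\le1/(100N^2)$. Let $W$ be the set of hyperplanes through the origin, so that $|W|\ge q^{D-1}$. Draw $w$ uniformly from $W$, and set
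$$f_w(x)=2\cdot\mathbf 1(x\in w)-1,\qquad\varphi_w(x)=\mathbf 1(x\in w)-1/q.$$
A shattered set of points is linearly independent, because each of its points is missed by a hyperplane containing the others. The same holds for the normals of a dually shattered set of hyperplanes. Hence $\{f_w:w\in W\}$ has dimension at most $D$. Also,
$$\rho_w=\mathbb E_x|\varphi_w(x)|=\frac2q\Big(1-\frac1q\Big),$$
so we may take $\rho=1/q$ and $\mu=2/q$.

Given $\mathcal S$, the hyperplane $w$ is uniform on the set $V$ of hyperplanes consistent with the labeled sample. Given the inputs, the observed labels have probability $|V|/|W|$. Thus $\mathbb E\ln(|W|/|V|)$ is the conditional entropy of the labels, which is at most the sum of their individual entropies:
$$\mathbb E\ln\frac{|W|}{|V|}\le\frac nq\ln(eq)\le\frac D{100}\ln q.$$
By Markov's inequality, except with probability $0.04$,
$$|V|\ge|W|\,q^{-D/4}\ge q^{D/2}\ge100N^2.$$

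Distinct hyperplanes meet in a set of mass $q^{-2}$, so the functions $\varphi_w$ are orthogonal in $L^2(P)$. Given the labeled sample, we therefore have, for $j\ne k$,
$$\mathbb E\,\Gamma_{jk}^2=\frac1{|V|^2}\sum_{w,w'\in V}\big(\mathbb E_x[\varphi_w(x)\varphi_{w'}(x)]\big)^2\le\frac1{|V|}.$$
Except with a further probability $0.01$, the off-diagonal part of $\Gamma$ has Frobenius norm at most $1$. Its diagonal entries lie in $[0,1]$, so $\Pr(\|\Gamma\|_{\mathrm{op}}\le2)\ge0.95$.

Since $1/q\ge\min\{D/n,\,N^{-4/D}\}/400$, Lemma 4 gives $M_\kappa+\sqrt{d/N}\ge cB_4$ in either protocol. Combining this with (7) proves the theorem. ∎

**Proof of Corollary 1.** In the first case, $B_{1/4}=0$ and $\sqrt{d/N}\le\varepsilon$.

For the second, note that $\varepsilon\le D/n\le1/r\le1/2$, and that $(n/D)^D\ge2^{D-1}n/D\ge n$. If $N\ge\varepsilon^{-4D}$, then $B_{1/4}\le\varepsilon$ and $N\ge n^4\ge d/\varepsilon^2$, which gives the upper bound. If $N\le\varepsilon^{-D/8}$, then
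$$N^{-4/D}\ge\sqrt\varepsilon\ge\sqrt r\,\varepsilon,\qquad\frac Dn=\sqrt{\frac Dd}\,\varepsilon\ge\sqrt r\,\varepsilon,\qquad\frac{\sqrt{dN}}n\ge\sqrt{\frac nD}\,\varepsilon\ge\sqrt r\,\varepsilon.$$
Hence $B_4\ge\sqrt r\,\varepsilon$. ∎

**Proof of Theorem 2.** We apply Lemma 4 to a rapidly oscillating function of the margin. Oscillation along a hidden Gaussian direction is also the device behind continuous LWE [3].

The assumptions $4\le D\le N\le e^{D/100}$ imply that $D\ge600$. Put $k=D-1$, $\mu=k/(100n)$ and $T=2\sqrt{\ln N}$. With probability $\mu$, let $x=(z,0)$ with $z\sim\mathcal N(0,I_k/k)$. Otherwise, let $x=(0,s)$ with $s$ uniform on $[1,2]$. This distribution has no atoms, so it has the required partition. Draw $w\sim\mathcal N(0,I_k)$, and set
$$f_w(z,s)=\operatorname{sign}(\langle w,z\rangle+s),\qquad\varphi_w(z,s)=\sin(T\langle w,z\rangle).$$
Then $\mathbb E_x|\varphi_w(x)|\le\mu$.

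*The correlation.* Let $\alpha=T\|w\|_2/\sqrt k$. Then $\rho_w=\mu\sqrt{2/\pi}\,G(\alpha)$, where
$$G(\alpha)=\int_0^\infty\sin(\alpha v)\,e^{-v^2/2}\,dv.$$
Integration by parts gives $G'=1-\alpha G$, and $G(0)=0$. Therefore
$$G(\alpha)=e^{-\alpha^2/2}\int_0^\alpha e^{v^2/2}\,dv\ge e^{-\alpha^2/2}\int_0^\alpha\frac v\alpha\,e^{v^2/2}\,dv=\frac{1-e^{-\alpha^2/2}}\alpha.$$
By Chebyshev's inequality, $\alpha\in[T/2,2T]$ with probability at least $0.9$. Since $T\ge4$, on this event $\rho_w\ge\rho:=\mu/(3T)$.

*The matrix $\Gamma$.* Except with probability $0.02$, at most $k/2$ labeled inputs come from the Gaussian component. Let $\Pi$ be the projection of $\mathbb R^k$ onto the orthogonal complement of their span. Its rank is then some $k'\ge k/2$.

For two unlabeled inputs $z,z'$ from the Gaussian component, $\|\Pi(z\pm z')\|_2^2$ is distributed as $(2/k)\chi^2_{k'}$. We have $\Pr(\chi_{k'}^2\le k'/2)\le e^{-k'/16}$ [15]. Hence all of these squared norms are at least $1/2$, except with probability $N^2e^{-k/32}<0.01$.

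Condition on such inputs and on $w-\Pi w$, which together determine $\mathcal S$. The vector $\Pi w$ is still a standard Gaussian on the range of $\Pi$, so
$$\big|\mathbb E\cos(T\langle w,z\pm z'\rangle)\big|\le\exp\big(-T^2\|\Pi(z\pm z')\|_2^2/2\big)\le1/N.$$
Use the identity $2\sin A\sin B=\cos(A-B)-\cos(A+B)$, and average over $w-\Pi w$ given $\mathcal S$. Since $\varphi_w$ vanishes outside the Gaussian component, every off-diagonal entry of $\Gamma$ has magnitude at most $1/N$. The diagonal entries are at most $1$, so $\|\Gamma\|_{\mathrm{op}}\le2$.

Lemma 4 now bounds $M_\kappa(\mathcal F)+\sqrt{d/N}$ from below by $c\mu/T$ in the held-out protocol, and by $(c/T)\min\{\mu,\,\kappa\sqrt{dN}/n\}$ in the combined protocol. Both are at least a constant times $B_4/\sqrt{\log N}$. Halfspaces shatter $D$ points, so Lemma 3 supplies the other two terms and absorbs $\sqrt{d/N}$. ∎
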